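# Margin-free learning with matrix-valued predictors: a time–sample tradeoff via refutation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much computation is needed to exploit low-rank structure when nothing is known about the distribution of a $d\times d$ matrix predictor. Suppose that the labels are given, without noise, by a linear classifier whose coefficient matrix has rank at most $r$. For each integer $1\le \ell\le rd$, we construct a learner that solves polynomially many linear programs of size $d^{O(\ell)}$ and has error $O((rd)^2\log^4 n/(\ell n))$ from $n$ samples. No margin, moment or eigenvalue condition is needed. A lower bound against low-degree polynomial tests matches this tradeoff up to logarithmic factors.

The main tool is a general learning reduction for noiseless labels. Any monotone test that accepts realizable data, and rejects random labels on every $m$ points with probability at least one half, yields a learner with constant error from $O(m\log m)$ samples. For partial concept classes with a consistency oracle, this lowers the sample size of oracle-efficient learning from cubic to nearly linear in the VC dimension. We also treat regression with low-rank level sets under bounded noise.

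*Keywords:* Matrix-valued predictors, distribution-free classification, learning reduction, refutation, level-set estimation, statistical–computational tradeoff.

## 1 Introduction

Suppose that each subject in a study is described by a matrix $\boldsymbol X\in\mathbb R^{d\times d}$, such as a brain connectivity network, and carries a label $Y\in\{-1,1\}$. A natural model takes the decision boundary to be $\langle \boldsymbol X,\boldsymbol B\rangle+b=0$, where $\boldsymbol B$ has rank at most $r$.

The manuscript *Nonparametric learning with matrix-valued predictors in high dimensions* [NL] and the sign series framework of Lee et al. (2021) build level set estimation and regression on such classifiers. Their error bounds concern the global solution of a nonconvex problem, which their algorithms are not proved to find. The first question in [NL] asks for efficient classification from far fewer than $d^2$ samples under minimal distributional assumptions. Its computational part is left unanswered.

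With noiseless labels, two classical methods need no assumption on $\boldsymbol X$. Vectorization followed by linear programming runs in polynomial time and uses order $d^2$ samples (Blumer et al., 1989). Exhaustive search uses $\tilde O(rd)$ samples and takes time $\exp(\tilde O(rd))$.

Convex methods can be both fast and sample-efficient, but their guarantees require a margin or a well-behaved design (Plan and Vershynin, 2013). Without such conditions, the scores $\langle \boldsymbol X,\boldsymbol B\rangle+b$ may span arbitrarily many orders of magnitude. The usual remedy is a linear change of coordinates (Forster, 2002), which destroys low rank.

We give a tradeoff between the two classical methods that holds for every distribution of $\boldsymbol X$. Time $d^{O(\ell)}$ suffices to learn from $\tilde O((rd)^2/\ell)$ samples. For fixed rank and any $\delta\in(0,1)$, this means $\tilde O(d^{2-\delta})$ samples in time $\exp(\tilde O(d^\delta))$. The proof has two independent parts. First, a linear program on $\ell$-fold products of the constraints rejects random labels on any $\tilde O((rd)^2/\ell)$ matrices. Second, any monotone test of this kind can be turned into a learner at only logarithmic cost in sample size.

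The second part builds on a line of work that derives prediction from refutation (Helmbold and Warmuth, 1995; Vadhan, 2017; Kothari and Livni, 2018). The standard argument replaces random labels by true labels one at a time. From a test on $m$ points, it obtains a predictor with advantage of order $1/m$, and boosting then uses $\tilde O(m^3)$ samples. The closest result is due to Daskalakis and Golowich (2024). They learn a partial concept class of VC dimension $V$ from a consistency oracle with $\tilde O(V^3)$ samples. A cubic loss would erase every gain over vectorization in our problem. We keep the hybrid argument of these works and use monotonicity to remove the polynomial loss.

The first part also has precedents. Multiplying inequalities and then linearizing is the idea of Sherali and Adams (1990). Dimension counts for products of equations appear in algebraic cryptanalysis (Courtois et al., 2000; Ünal, 2023). Related lifts find low-rank matrices in generic subspaces (Johnston et al., 2023). Tradeoffs of the same shape are known for refuting random and semirandom constraint satisfaction problems (Raghavendra et al., 2017; Guruswami et al., 2022). Here the constraints are real inequalities with arbitrary coefficients and no quantitative slack.

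**Notation.** We write $[n]=\{1,\dots,n\}$ and $\langle \boldsymbol X,\boldsymbol B\rangle=\operatorname{tr}(\boldsymbol X^T\boldsymbol B)$. We set $\operatorname{sgn}(t)=1$ for $t\ge0$ and $\operatorname{sgn}(t)=-1$ otherwise. The letters $C,c$ denote positive absolute constants, and $\tilde O$ hides logarithmic factors. Throughout, $d\ge2$, $1\le r\le d$ and $n\ge3$. A *list* is a finite multiset of labeled points, and unions of lists retain multiplicities.

## 2 Three learning problems

Our decision functions form the family
$$\mathcal F(r)=\{\boldsymbol X\mapsto\langle \boldsymbol X,\boldsymbol B\rangle+b:\ \operatorname{rank}(\boldsymbol B)\le r,\ b\in\mathbb R\}.$$

*2.1 Classification.* We observe $n$ i.i.d. copies of $(\boldsymbol X,Y)$, where $Y=\operatorname{sgn}f(\boldsymbol X)$ for an unknown $f\in\mathcal F(r)$. The risk of a classifier $h$ is $R(h)=\mathbb P(h(\boldsymbol X)\ne Y)$. We do not require $h$ to come from $\mathcal F(r)$.**Question 1.** Given a budget of running time, how many samples suffice for every distribution of $\boldsymbol X$?

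*2.2 Level set estimation and regression.* We observe a real response with $|Y-p(\boldsymbol X)|\le\sigma$, where $\sigma\ge0$ is known and $p$ takes values in $[0,1]$. Each level set $S(\pi)=\{p\ge\pi\}$ agrees almost surely with $\{f_\pi\ge0\}$ for some $f_\pi\in\mathcal F(r)$. The coefficient matrix may change with $\pi$, and $p$ may be discontinuous.

**Question 2.** Does the answer to Question 1 carry over to the estimation of $p$?

*2.3 Refutation.* The third problem makes sense on any predictor space. Let $\mathcal H$ be a class of classifiers, which may be partial, that is, undefined at some points (Alon et al., 2021). A list is *realizable* if one member of $\mathcal H$ is defined and correct at all of its points. A distribution is realizable if every finite sample from it is almost surely realizable.

**Definition 1 (Monotone refuter).** A measurable function $\Phi$ from lists to $\{0,1\}$ is a *monotone refuter of size $m$* for $\mathcal H$ if the following conditions hold.

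(i) $\Phi(\mathcal L)=1$ for every realizable list $\mathcal L$.

(ii) $\Phi(\mathcal L)\ge\Phi(\mathcal L')$ whenever $\mathcal L\subseteq\mathcal L'$.

(iii) For all points $x_1,\dots,x_m$, not necessarily distinct, and independent uniform signs $\varepsilon_i$,
$$\mathbb P\big[\Phi(\{(x_i,\varepsilon_i)\}_{i\le m})=1\big]\le 1/2.$$

A refuter returns one bit and may accept many unrealizable lists. Any relaxation that gains constraints as data are added satisfies (i) and (ii).

**Question 3.** Can a refuter of size $m$ be used efficiently to learn from about $m$ samples?

## 3 From refutation to classification

We begin with Question 3. The difficulty is that an accepted list need not extend to a new point under either label. Greedily labeling the test points can therefore get stuck.

Say that a list $\mathcal C$ *vetoes* a labeled point $z$ if
$$\Phi(\mathcal C)=1\quad\text{and}\quad\Phi(\mathcal C\cup\{z\})=0.$$
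Our learner predicts against the first label that is vetoed. The vetoing lists, called *contexts*, combine true data with randomly labeled *probes*.

**Algorithm 1: Learning from vetoes**

*Parameters:* $\beta=1/30$, $J=m/\beta^2$, $T=4J$ and $K=\lceil\beta^{-2}\log(16J)\rceil$.

*Input:* unlabeled probes $x_1,\dots,x_J$, and blocks $L_1,\dots,L_J$ of $K$ labeled points each, all drawn independently.

1. For $j\in[J]$ and $t\in[T]$, draw independent $\xi_{j,t}\in\{-1,0,1\}$, with probability $\beta/2$ for each nonzero value.
2. For $j=1,\dots,J$, form the contexts
$$\mathcal C_{j,t}=\bigcup_{i>j}L_i\ \cup\ \{(x_i,\xi_{i,t}):\ i<j,\ t\le\tau_i,\ \xi_{i,t}\ne0\},\qquad t\in[T].\tag{1}$$
Let $\tau_j$ be the first round $t$ in which $\mathcal C_{j,t}$ vetoes $(x_j,1)$ or $(x_j,-1)$. Set $\tau_j=\infty$ if there is no such round.
3. Define $h_j(x)$ as follows. Find the first $t$ for which $\mathcal C_{j,t}$ vetoes some $(x,y)$, and return $-y$, breaking ties by a fixed rule. If there is no veto, return $1$.

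*Output:* $h_j$ for a uniformly random $j\in[J]$.

**Theorem 3.1 (Classification via refutation).** *Suppose that $\mathcal H$ has a monotone refuter $\Phi$ of size $m$. The following statements hold for every realizable distribution.*

*(a) Algorithm 1 uses $n_0=O(m\log 2m)$ samples and $O(m^2)$ calls to $\Phi$. Its expected risk is at most $1/5$.*

*(b) From $n$ samples, a boosted version returns a classifier $\hat h$ such that, with probability at least $1-1/n$,*
$$R(\hat h)\le C\,\frac{m\log(2m)\log^2 n}{n}.$$
*Training and prediction take $\operatorname{poly}(n)$ steps and calls to $\Phi$, on lists of length $O(m\log 2m)$.*

Three features of (1) drive the proof. A probe retires after its first veto, which forces later rounds to cover new points. Its retirement depends on no later probe, so each probe behaves like a fresh test point. Finally, the retirement times contain only $O(\log J)$ bits per probe, so a labeled block of size $O(\log J)$ per probe prevents overfitting.

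**Corollary 3.2 (Partial concept classes).** *Let $\mathcal H$ be a partial concept class of VC dimension $V\ge1$, and suppose that an oracle decides whether a list is realizable. For every realizable distribution, $n$ samples and $\operatorname{poly}(n)$ oracle calls give risk $O(V\log^3n/n)$ with probability at least $1-1/n$.*

Indeed, by Sauer's lemma, at most $(10e)^V\le 2^{10V}/2$ labelings of $10V$ points are realizable. The oracle is therefore a monotone refuter of size $10V$. Up to logarithms, the resulting rate matches the classical lower bound $V/n$ for computationally unrestricted learners.

## 4 Margin-free learning with high dimensional matrices

### 4.1 Refutation by products of constraints

Let $g_x$ be a real function of a parameter $w$, one for each point $x$. In this subsection, a list $\{(x_i,y_i)\}$ is realizable if some $w$ satisfies $y_ig_{x_i}(w)>0$ for all $i$.

Fix $\ell\ge1$. Let $\mathcal P$ be a finite-dimensional linear space that contains every product of $\ell$ functions $g_x$, with repetitions allowed. Define $\Phi_\ell=1$ on a list if and only if some linear functional $\Lambda$ on $\mathcal P$ satisfies
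$$\Lambda\Big(\prod_{i\in S}y_ig_{x_i}\Big)\ge1\qquad\text{for every set $S$ of $\ell$ indices in the list.}\tag{2}$$
This is a linear program in $\dim\mathcal P$ variables.

**Theorem 4.1 (Size of the product refuter).** *Suppose that $\dim\mathcal P\le\rho^\ell$, where $\rho\ge1$. Then $\Phi_\ell$ is a monotone refuter of size*
$$m=O(\ell\rho\log 2\rho).$$
*Moreover, it accepts uniformly random labels on any $m$ points with probability at most $2^{-\ell}$.*

Only a dimension enters the bound. The proof rescales the constraints in (2), but the algorithm never needs to compute this rescaling.

### 4.2 Matrix classification

For $\mathcal F(r)$, take
$$g_{\boldsymbol X}(\boldsymbol U,u_0,\boldsymbol V,v_0)=\langle \boldsymbol X,\boldsymbol U\boldsymbol V^T\rangle+u_0v_0,\qquad \boldsymbol U,\boldsymbol V\in\mathbb R^{d\times r}.$$
This function is bilinear in two groups of $rd+1$ variables. A product of $\ell$ such functions is homogeneous of degree $\ell$ in each group, so we may take
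$$\dim\mathcal P=\binom{rd+\ell}{\ell}^2\le\rho^\ell,\qquad \rho=e^2\Big(1+\frac{rd}{\ell}\Big)^2.\tag{3}$$
Combining Theorems 3.1 and 4.1 gives our answer to Question 1. Write
$$\epsilon_n=\frac{(rd)^2\log^4n}{\ell\,n}.$$

**Theorem 4.2 (Accuracy and cost of matrix classification).** *Let $1\le\ell\le rd$. There is a randomized learner such that, for every distribution of $\boldsymbol X$ and noiseless labels $Y=\operatorname{sgn}f(\boldsymbol X)$ with $f\in\mathcal F(r)$,*
$$R(\hat h)\le C\epsilon_n\qquad\text{with probability at least }1-1/n.$$
*Training and prediction solve $\operatorname{poly}(n)$ linear programs of size $d^{O(\ell)}$. For rational inputs, the running time is $d^{O(\ell)}$ times a polynomial in $n$ and the bit length. The risk bound does not depend on the bit length.*

At $\ell=rd$ we recover the statistical rate $rd/n$, up to logarithms. The bound improves on vectorization once $\ell$ exceeds $r^2$ by a polylogarithmic factor.

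### 4.3 Level set estimation and regression

Consider the model of Section 2.2, and fix a level $\pi$. Label an observation $1$ if $Y\ge\pi+\sigma$, label it $-1$ if $Y<\pi-\sigma$, and discard it otherwise. Let $\hat S(\pi)$ be the positive region of the classifier that Theorem 4.2 learns from the retained observations. Following the aggregation scheme of [NL], define
$$\hat p(\boldsymbol X)=\frac1n\sum_{k=1}^n\mathbb 1\{\boldsymbol X\in\hat S(k/n)\}.$$

**Theorem 4.3 (Accuracy for regression with bounded noise).** *In the model of Section 2.2, for $1\le\ell\le rd$ and every distribution of $\boldsymbol X$,*
$$\mathbb E\big(|\hat p(\boldsymbol X)-Y|-\sigma\big)_+\le C\epsilon_n,\tag{4}$$
*where the expectation is over the training and a test point. If $\sigma=0$, then $\mathbb E|\hat p-p|\le C\epsilon_n$. If $Y-p(\boldsymbol X)$ is uniform on $[-\sigma,\sigma]$ and independent of $\boldsymbol X$, then $\mathbb E(\hat p-p)^2\le C(1+\sigma)\epsilon_n$.*

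The number of levels affects the running time but does not multiply the error.

### 4.4 A lower bound for low-degree tests

Let $\boldsymbol B=r^{-1/2}\boldsymbol U\boldsymbol V^T$, where $\boldsymbol U,\boldsymbol V$ are independent and uniform among $d\times r$ matrices with orthonormal columns. Let $\boldsymbol Z_1,\dots,\boldsymbol Z_n$ have independent standard Gaussian entries. Under the law $\mathbb P$, we observe
$$\boldsymbol X_i=\boldsymbol Z_i-(1-d^{-1/2})\langle \boldsymbol Z_i,\boldsymbol B\rangle \boldsymbol B,\qquad Y_i=\operatorname{sgn}\langle \boldsymbol X_i,\boldsymbol B\rangle .$$
Under the law $\mathbb Q$, we observe $\boldsymbol X_i=\boldsymbol Z_i$ with independent uniform labels.

A learner with risk at most $1/4$ distinguishes these laws using a constant number of held-out points. The construction follows earlier uses of negatively spiked covariance (Bandeira et al., 2020; Kelner et al., 2024).

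**Theorem 4.4 (Low-degree lower bound).** *Suppose that $1\le D\le n\le c\min\{d^2,(rd)^2/D\}$. Let $F$ be a polynomial of degree at most $D$ in the predictor entries, with coefficients that depend arbitrarily on the labels. Then*
$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\le\tfrac12\sqrt{\operatorname{Var}_{\mathbb Q}F}.$$

Degree $D$ is a standard proxy for time $\exp(\tilde\Theta(D))$ (Kunisky et al., 2019). Under this correspondence, the better of Theorem 4.2 and vectorization is optimal up to logarithms. The correspondence is a heuristic, so Theorem 4.4 is not a lower bound against all algorithms.

## 5 Extension to other boundaries

Theorems 3.1 and 4.1 apply to other models after a change in the dimension count. The labels are noiseless in each example.

**Example 1 (Two-way sparsity).** Suppose that $\boldsymbol B$ also has at most $s$ nonzero rows and $s$ nonzero columns, as in [NL]. Take $\ell\ge1+2s\log_2d$, and accept a list if (2) is feasible for at least one $s\times s$ support. This test is monotone. By a union bound, it accepts random labels with probability at most $d^{2s}2^{-\ell}\le1/2$. The risk is therefore $O((rs+\ell)^2\log^4n/(\ell n))$, and each test solves at most $2^\ell$ linear programs of size $(rs+\ell)^{O(\ell)}$.

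**Example 2 (Tensor predictors).** For order-$k$ tensors of side $d$ and coefficients of CP rank at most $r$, the count (3) becomes $\rho=e^k(1+rd/\ell)^k$. For fixed $k$ and $\ell\le rd$, linear programs of size $d^{O(\ell)}$ give risk $O((rd)^k\log^4n/(\ell^{k-1}n))$.

**Example 3 (Sign matrix completion).** Take $\boldsymbol X=\boldsymbol e_i\boldsymbol e_j^T$. Theorem 4.2 then predicts the entries of any matrix of sign rank at most $r$, under any distribution on its positions.

## 6 Discussion

For noiseless labels, one can design a learner by showing that a relaxation rejects random labels on every set of points. No rounding of the relaxation is needed, and the cost in sample size is logarithmic.

Three limitations remain. The learner does not return a low-rank matrix, so it does not select variables. The results do not cover constant-rate label noise or the Bernoulli regression model of [NL], because a single wrong label can make (2) infeasible. Finally, Theorem 3.1 requires monotonicity, whereas the reduction of Vadhan (2017) does not.

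## Appendix: Proofs

### A.1 Proof of Theorem 3.1(a)

The algorithm uses $n_0=J(K+1)$ samples and at most $3JT$ calls to $\Phi$.

Let $\mathcal D_j$ be the set of labeled points vetoed by at least one of $\mathcal C_{j,1},\dots,\mathcal C_{j,T}$. Let $\mu$ be the data distribution. Let $u_j$ be the probability that neither label of a fresh point lies in $\mathcal D_j$. If $h_j$ errs, then either no label was vetoed or the true label was vetoed. Hence
$$R(h_j)\le u_j+\mu(\mathcal D_j).\tag{5}$$

By induction on $j$, the contexts $(\mathcal C_{j,t})_{t\le T}$ depend only on the labeled blocks and on $(x_i,\xi_{i,\cdot})_{i<j}$. They are therefore independent of $(x_j,\xi_{j,\cdot})$.

*Step 1: A telescoping identity.* For $0\le j\le J$, put
$$Z_{j,t}=\Phi\Big(\bigcup_{i>j}L_i\cup\{(x_i,\xi_{i,t}):\ i\le j,\ t\le\tau_i,\ \xi_{i,t}\ne0\}\Big).$$
For $j\ge1$, put
$$a_{j,t}=\Phi(\mathcal C_{j,t})-Z_{j-1,t},\qquad b_{j,t}=\Phi(\mathcal C_{j,t})-Z_{j,t}.$$
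The list defining $Z_{j-1,t}$ is $\mathcal C_{j,t}\cup L_j$. The list defining $Z_{j,t}$ is $\mathcal C_{j,t}$ with at most probe $j$ added. Monotonicity gives $a_{j,t},b_{j,t}\in\{0,1\}$. Realizability gives $Z_{0,t}=1$, so
$$\sum_jb_{j,t}=\sum_ja_{j,t}+(1-Z_{J,t}).\tag{6}$$

If $b_{j,t}=1$, then $t\le\tau_j$, $\xi_{j,t}\ne0$, and $\mathcal C_{j,t}$ vetoes a label of $x_j$. This forces $t=\tau_j$. Since $\tau_j$ is independent of $\xi_{j,\cdot}$, we obtain $\mathbb E\sum_tb_{j,t}\le\beta$. Summing (6) over $t$ gives
$$\mathbb E\sum_{j,t}a_{j,t}+\mathbb E\sum_t(1-Z_{J,t})\le\beta J.\tag{7}$$

*Step 2: Most points receive a veto.* Let $U_t=\{j:\tau_j\ge t\}$ and $U_\infty=\{j:\tau_j=\infty\}$. By induction on $t$, the set $U_t$ is determined by the data and by the variables $\xi_{j,t'}$ with $t'<t$.

Condition on these variables, and suppose that $|U_t|\ge m/\beta$. The number of $j\in U_t$ with $\xi_{j,t}\ne0$ is binomial with mean at least $m$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. Given the selected indices, their signs are independent and uniform. Conditions (ii) and (iii) thus show that $Z_{J,t}=0$ with conditional probability at least $1/4$.

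Because $U_\infty\subseteq U_t$, inequality (7) yields
$$\frac T4\,\mathbb P(|U_\infty|\ge m/\beta)\le\beta J.$$
Since $T=4J$, this probability is at most $\beta$.

The probe $x_j$ is independent of $\mathcal D_j$, so $\mathbb Eu_j=\mathbb P(j\in U_\infty)$. Therefore
$$\frac1J\sum_j\mathbb Eu_j=\frac{\mathbb E|U_\infty|}J\le\frac m{\beta J}+\beta=2\beta.\tag{8}$$

*Step 3: True labels are rarely vetoed.* Call $j$ *caught* if $L_j$ meets $\mathcal D_j$. In that case some $\mathcal C_{j,t}$ vetoes a member of $L_j$, and monotonicity gives $a_{j,t}=1$. By (7), the expected number of caught indices is at most $\beta J$.

Call $j$ *missed* if it is not caught and $\mu(\mathcal D_j)>\beta$. The set $\mathcal D_j$ depends on $L_j$ through the retirement times. We handle this dependence by a union bound.

Condition on all probes and all $\xi_{j,t}$. For a fixed vector $s\in[T]^J$, define $\mathcal D_j(s)$ by replacing each $\tau_i$ in (1) with $s_i$. Among the labeled blocks, $\mathcal D_j(s)$ depends only on $L_{j+1},\dots,L_J$.

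Fix $I\subseteq[J]$ and reveal the blocks in decreasing order of index. Successive conditioning gives
$$\mathbb P\big[\mu(\mathcal D_j(s))>\beta\text{ and }L_j\cap\mathcal D_j(s)=\emptyset\text{ for all }j\in I\big]\le(1-\beta)^{K|I|}.$$
The actual sets $\mathcal D_j$ correspond to $s_i=\min(\tau_i,T)$. A union bound over $s$ and $I$ shows that the probability of at least $\beta J$ missed indices is at most
$$(2T)^Je^{-\beta^2KJ}\le2^{-J}\le\beta.$$
So the expected number of missed indices is at most $2\beta J$.

Every index that is neither caught nor missed has $\mu(\mathcal D_j)\le\beta$. Thus
$$\frac1J\sum_j\mathbb E\mu(\mathcal D_j)\le\beta+2\beta+\beta=4\beta.\tag{9}$$
By (5), (8) and (9), the expected risk is at most $6\beta=1/5$. ∎

### A.2 Proof of Theorem 3.1(b)

We use the standard combination of boosting and sample compression (Littlestone and Warmuth, 1986; Freund, 1995). Put $N=\lceil9\log n\rceil$ and $A=\lceil5\log(2nN)\rceil$. If $Nn_0>n/2$, the bound is trivial, so assume otherwise.

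In each of $N$ stages, weight every training point by $2^k$, where $k$ is the number of earlier stages that misclassified it. Run Algorithm 1 on $n_0$ draws from the normalized weights. Repeat up to $A$ times, until the weighted error is at most $1/4$. Each attempt uses its own seed for Algorithm 1, drawn in advance and independently of the data.

The weighted distribution is realizable. By part (a) and Markov's inequality, each attempt succeeds with probability at least $1/5$. Hence all stages succeed except with probability $N(4/5)^A\le1/(2n)$.

On this event, the final total weight is at most $n(5/4)^N<2^{N/2}$. Every training point is therefore misclassified in fewer than $N/2$ stages. The majority vote $\hat h$ fits the whole sample.

Now condition on the seeds. The vote is specified by one attempt number and $n_0$ sample indices per stage. There are at most $(An^{n_0})^N$ specifications, and each defines a classifier that is independent of at least $n/2$ training points. The probability that it fits those points while having risk above $\epsilon$ is at most $e^{-\epsilon n/2}$. A union bound shows that, outside a further event of probability $1/(2n)$,
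$$R(\hat h)\le\frac2n\big(Nn_0\log n+N\log A+\log2n\big)\le C\,\frac{n_0\log^2n}n .$$

Evaluating one output of Algorithm 1 takes at most $3T$ calls to $\Phi$. The stated computational cost follows. ∎

### A.3 Proof of Theorem 4.1

If $w$ realizes a list, then a positive multiple of evaluation at $w$ satisfies (2). Adding points only adds constraints. This proves conditions (i) and (ii).

For condition (iii), we use two published results.

* **Reweighting** (Cohen et al., 2015, Lemma 1). Let $\boldsymbol A$ be a real $M\times h$ matrix and let $\alpha>0$. There is a diagonal matrix $\boldsymbol W$ with entries in $[0,1]$, at most $h/\alpha$ of its diagonal entries different from $1$, such that the orthogonal projection $\boldsymbol\Pi$ onto the column space of $\boldsymbol W\boldsymbol A$ has all diagonal entries at most $\alpha$.
* **Hypercontractivity** (O'Donnell, 2014, Theorem 9.21). A polynomial $q$ of degree at most $\ell$ in independent uniform signs satisfies $\|q\|_k\le(k-1)^{\ell/2}\|q\|_2$ for $k\ge2$.

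Set
$$a=\lceil\log2\rho\rceil,\qquad k=2a+2,\qquad m=\lceil2e^3k\ell\rho\rceil.$$
Fix $x_1,\dots,x_m$, and put $M=\binom m\ell$ and $h=\dim\mathcal P$. We may assume $h\ge1$, since otherwise (2) is infeasible.

Index the rows of $\boldsymbol A$ by the $\ell$-subsets $S\subseteq[m]$, and let row $S$ be the coordinate vector of $\prod_{i\in S}g_{x_i}$. Apply the reweighting result with $\alpha=2h/M$. At least half of the weights equal $1$. Since $M\ge(m/\ell)^\ell$,
$$\alpha\le(2\rho\ell/m)^\ell\le(e^3k)^{-\ell}.$$

Let $\chi\in\mathbb R^M$ have entries $\chi_S=\prod_{i\in S}\varepsilon_i$. Suppose that $\Lambda$ satisfies (2) for the labels $\varepsilon$, and put $v=\boldsymbol W\boldsymbol A\Lambda$. Then $v\ne0$, $\boldsymbol\Pi v=v$, and $\chi_Sv_S\ge0$ for all $S$. Consequently,
$$\|v\|_1=\langle\chi,v\rangle=\langle\boldsymbol\Pi\chi,v\rangle\le\|\boldsymbol\Pi\chi\|_\infty\|v\|_1 .$$
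Acceptance therefore implies $\|\boldsymbol\Pi\chi\|_\infty\ge1$.

The matrix $\boldsymbol\Pi$ does not depend on $\varepsilon$. Each $(\boldsymbol\Pi\chi)_S$ is a polynomial of degree at most $\ell$, with second moment $\sum_{S'}\Pi_{SS'}^2=\Pi_{SS}$. Markov's inequality and hypercontractivity give
$$\mathbb P(\|\boldsymbol\Pi\chi\|_\infty\ge1)\le k^{\ell(a+1)}\sum_S\Pi_{SS}^{a+1}\le k^{\ell(a+1)}\alpha^ah\le(ke^{-3a}\rho)^\ell\le2^{-\ell}.$$
Here we used $\operatorname{tr}\boldsymbol\Pi\le h$, $k\le e^{2a}$ and $2\rho\le e^a$. ∎

### A.4 Proofs of Theorems 4.2 and 4.3

*Theorem 4.2.* For a finite sample labeled by $\operatorname{sgn}f$, a small increase of the intercept makes every inequality strict. The distribution is thus realizable in the sense of Section 4.1.

We may assume $\epsilon_n<1$, which implies $rd\le(rd)^2/\ell\le n$. By (3) and Theorem 4.1, there is a monotone refuter with $m\le C(rd)^2\log n/\ell$ and $\log2m\le C\log n$. Theorem 3.1(b) gives the risk bound.

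Each call involves at most $n_0+1=d^{O(1)}$ points. So (2) has $d^{O(\ell)}$ constraints and variables. Its coefficients are obtained by expanding products of $\ell$ bilinear forms. Polynomial-time linear programming gives the running time. ∎

*Theorem 4.3.* Again assume $\epsilon_n<1$. Fix $\pi$, and let $q$ be the probability that an observation is retained. Every retained label equals $\operatorname{sgn}f_\pi(\boldsymbol X)$.

Given their number $n'$, the retained observations are i.i.d. from a realizable distribution. Use a constant classifier if $n'<3$. Theorem 3.1(b) bounds the expected conditional risk by $Cn\epsilon_n/(n'+1)$. Since $n'$ is binomial, $q\,\mathbb E(n'+1)^{-1}\le1/(n+1)$. Hence a test point is retained and misclassified at level $\pi$ with probability at most $C\epsilon_n$.

Let $E$ count the levels $k/n$ at which this happens. Apart from those levels, $\boldsymbol X\in\hat S(\pi)$ whenever $\pi\le Y-\sigma$, and $\boldsymbol X\notin\hat S(\pi)$ whenever $\pi>Y+\sigma$. Since $Y-\sigma\le1$ and $Y+\sigma\ge0$,
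$$Y-\sigma-\frac{E+1}n\le\hat p(\boldsymbol X)\le Y+\sigma+\frac En.$$
Taking expectations proves (4), which includes the case $\sigma=0$.

Now let $\sigma>0$, let $\zeta$ be uniform on $[-\sigma,\sigma]$, and let $|\Delta|\le1$. The quantity $\mathbb E(|\Delta-\zeta|-\sigma)_+$ equals $\Delta^2/(4\sigma)$ if $|\Delta|\le2\sigma$, and equals $|\Delta|-\sigma$ otherwise. In both cases it is at least $\Delta^2/(4\sigma+2)$. Apply this with $\Delta=\hat p(\boldsymbol X)-p(\boldsymbol X)$. ∎

### A.5 Proof of Theorem 4.4

Let $H_k$ be the orthonormal Hermite polynomials, and let $G$ be standard Gaussian. Given $\boldsymbol B$, the likelihood ratio of one observation is bounded and has the expansion
$$\sum_{k\ge0}\gamma_k(Y)H_k(\langle \boldsymbol X,\boldsymbol B\rangle),\qquad\gamma_k(y)=\mathbb E\big[H_k(G/\sqrt d)\mid\operatorname{sgn}G=y\big].$$
Put $c_k=\mathbb E\gamma_k(Y)^2$. Then $c_0=1$ and $c_1\le1/d$. The inequality $|H_k(x)|\le e^{x^2/4}$ (Indritz, 1961) gives $c_k\le\mathbb Ee^{G^2/(2d)}\le2$.

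Let $\mathcal R$ be the projection of $d\mathbb P/d\mathbb Q$, in $L^2(\mathbb Q)$, onto the statistics allowed in the theorem. Let $\boldsymbol B'$ be an independent copy of $\boldsymbol B$. Hermite orthogonality gives
$$\|\mathcal R-1\|^2=\sum_{t=1}^DA_t\,\mathbb E\langle \boldsymbol B,\boldsymbol B'\rangle^t,\tag{10}$$
where $A_t$ is the coefficient of $u^t$ in $(\sum_kc_ku^k)^n$. Taking $u=\frac12\sqrt{t/n}\le\frac12$ and using $n\le d^2$, we obtain
$$A_t\le u^{-t}\exp(nu/d+4nu^2)\le\big(9\sqrt{n/t}\big)^t.$$

It remains to bound the overlap. Write a standard Gaussian $d\times r$ matrix in polar form as $\boldsymbol G=\boldsymbol U\boldsymbol S$. The factors are independent, and rotation invariance gives $\mathbb E\boldsymbol S=\kappa\boldsymbol I$. We have $\mathbb E\operatorname{tr}\boldsymbol S^2=rd$ and $\mathbb E\operatorname{tr}\boldsymbol S^4=rd(r+d+1)$. Hölder's inequality then gives
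$$r\kappa\ge\frac{(rd)^{3/2}}{\{rd(r+d+1)\}^{1/2}}\ge r\sqrt{d/3}.$$

Now $\boldsymbol U=\mathbb E[\boldsymbol G\mid \boldsymbol U]/\kappa$, the same representation holds for $\boldsymbol V$, and
$$\langle \boldsymbol B,\boldsymbol B'\rangle=r^{-1}\langle \boldsymbol U'^T\boldsymbol U,\boldsymbol V'^T\boldsymbol V\rangle.$$
By Jensen's and Bernstein's inequalities, with independent standard Gaussians $G_i,G_i'$,
$$\|\langle \boldsymbol B,\boldsymbol B'\rangle\|_t\le\frac3{rd}\Big\|\sum_{i=1}^{r^2}G_iG_i'\Big\|_t\le C\Big(\frac{\sqrt t}d+\frac t{rd}\Big).$$

The $t$-th term of (10) is therefore at most
$$\Big[C\Big(\frac{\sqrt n}{d}+\frac{\sqrt{nD}}{rd}\Big)\Big]^t\le(2C\sqrt c)^t.$$
For small enough $c$, the sum is at most $1/4$. The Cauchy–Schwarz inequality applied to $\langle F-\mathbb E_{\mathbb Q}F,\mathcal R-1\rangle$ completes the proof. ∎

## References

[NL] *Nonparametric learning with matrix-valued predictors in high dimensions.* Manuscript.

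Alon, N., Hanneke, S., Holzman, R. and Moran, S. (2021). A theory of PAC learnability of partial concept classes. *FOCS*.

Bandeira, A., Kunisky, D. and Wein, A. (2020). Computational hardness of certifying bounds on constrained PCA problems. *ITCS*.

Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36.

Cohen, M., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. *ITCS*. arXiv:1408.5099.

Courtois, N., Klimov, A., Patarin, J. and Shamir, A. (2000). Efficient algorithms for solving overdefined systems of multivariate polynomial equations. *EUROCRYPT*.

Daskalakis, C. and Golowich, N. (2024). Is efficient PAC learning possible with an oracle that responds "yes" or "no"? *COLT*.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.* 65.

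Freund, Y. (1995). Boosting a weak learning algorithm by majority. *Inform. Comput.* 121.

Guruswami, V., Kothari, P. and Manohar, P. (2022). Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random. *STOC*.

Helmbold, D. and Warmuth, M. (1995). On weak learning. *J. Comput. Syst. Sci.* 50.

Indritz, J. (1961). An inequality for Hermite polynomials. *Proc. Amer. Math. Soc.* 12.

Johnston, N., Lovitz, B. and Vijayaraghavan, A. (2023). Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond. *FOCS*. arXiv:2212.03851.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*.

Kothari, P. and Livni, R. (2018). Improper learning by refuting. *ITCS*.

Kunisky, D., Wein, A. and Bandeira, A. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

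Lee, C., Li, L., Zhang, H. H. and Wang, M. (2021). Nonparametric trace regression in high dimensions via sign series representation. arXiv:2105.01783.

Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Technical report.

O'Donnell, R. (2014). *Analysis of Boolean Functions.* Cambridge University Press.

Plan, Y. and Vershynin, R. (2013). Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. *IEEE Trans. Inform. Theory* 59.

Raghavendra, P., Rao, S. and Schramm, T. (2017). Strongly refuting random CSPs below the spectral threshold. *STOC*.

Sherali, H. and Adams, W. (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* 3.

Ünal, A. (2023). Worst-case subexponential attacks on PRGs of constant degree or constant locality. *EUROCRYPT*.

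Vadhan, S. (2017). On learning vs. refutation. *COLT*.
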